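\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\apx}[1]{\approx_{#1}}
\newcommand{\tpi}{\tilde\pi}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Correctness for\\ Top-Down Exact Real Arithmetic with Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keshishzadeh and Groote gave rational approximations of the field operations, the square root, $\exp$, $\ln$, $\arctan$, $\sin$ and $\cos$, and bounded the relative precision lost by each. In this article we give a short, self-contained proof of all their bounds, with three misprints corrected. The input error is carried through the function itself instead of through the formula that approximates it. This removes most of the analysis and improves the bounds. For example, the square root loses one bit, and sine and cosine lose two bits on $(-1,1)$, where the original losses grow with the precision.

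A single top-down algorithm then evaluates every expression whose sub-expressions are defined and nonzero. It recomputes arguments for five operations only. We prove that, for these five, no procedure that sees its arguments only through approximations can always avoid recomputation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A floating point calculation returns a number without saying how many of its digits are right. In exact real arithmetic the user prescribes the accuracy, and the system has to find working precisions that achieve it. A bottom-up system tries a precision, tracks the errors, and starts again if they turn out too large \cite{Mu}. A top-down system translates the accuracy demanded of an operation into demands on its arguments \cite{MM}.

Keshishzadeh and Groote \cite{KG} developed a top-down system based on relative errors. Their result has two parts. First, each operation has an explicit rational approximation with an explicit bound on the precision it loses. Second, arguments are recomputed only for operations that require it. The first part takes thirteen theorems and an appendix of auxiliary results. The second is argued from first-order condition numbers.

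Most of the length comes from one choice. Let $q$ approximate the argument $x$, and let $F$ be the Newton iterate, Riemann sum or Taylor polynomial that approximates the function $f$. The proofs in \cite{KG} go from $f(x)$ to $F(q)$ by way of $F(x)$. They must therefore bound the truncation error at the unknown point $x$, and then follow the input error through every arithmetic step of $F$. This calls for a second Newton sequence, a lemma on powers, a regrouping of alternating series, and the maximization of several auxiliary functions.

In this article we go by way of $f(q)$, as is customary in ball arithmetic \cite{Arb}. The formula $F$ is then evaluated only at $q$, in exact rational arithmetic, and none of those devices is needed. Each function takes a few lines. One argument serves both logarithm and arctangent, and another serves both sine and cosine. We use only the mean value theorem, the alternating series estimate, and Riemann sums of a monotone function. The approximations are those of \cite{KG}, and every choice of parameters allowed in their theorems is allowed in ours.

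\paragraph{Overview}
Section~\ref{sec:rep} fixes the representation and states the main theorem. Section~\ref{sec:pert} gives the basic inequality and proves that recomputation is sometimes necessary. Sections~\ref{sec:alg}, \ref{sec:riemann} and \ref{sec:taylor} treat the individual operations, and Section~\ref{sec:eval} combines them. Related work and conclusions follow in Sections~\ref{sec:related} and \ref{sec:concl}. Appendix~\ref{app} lists the corrections to \cite{KG}.

\section{Representation, Operations \& Main Theorem}\label{sec:rep}

We use the representation of \cite{KG}, writing $q$ for their fraction $m/n$.

\begin{definition}
Let $p\in\nat=\{0,1,2,\dots\}$. A rational $q$ \emph{represents} a real $x$ \emph{with precision} $p$, written $x\apx{p}q$, if
\[
|x-q|<2^{-p}|q|.
\]
\end{definition}

In that case $x$ and $q$ are nonzero and have the same sign, and $q$ also represents $x$ with every smaller precision. Expressions are built from rational constants $c$ by
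\[
E::=c\mid -E\mid E\cdot E\mid 1/E\mid E+E\mid\sqrt E\mid e^E\mid\ln E\mid\arctan E\mid\sin E\mid\cos E .
\]
An approximation $y$ of an operation has \emph{loss} $L$ if it represents the result with precision $p-L$ whenever the arguments are given with precision $p$. Precisions are natural numbers, so such a statement presupposes $p\ge L$, here as in \cite{KG}. Cancellation is measured by
\[
\sigma(a,b)=\Big\lceil\log_2\frac{|a|+|b|}{|a+b|}\Big\rceil\qquad(a+b\ne0).
\]
This is $0$ if $ab\ge0$, and at least $1$ otherwise.

The result of \cite{KG} is stated there operation by operation. We collect it, in a strengthened form, in one theorem.

\begin{theorem}[Main theorem]\label{thm:main}\leavevmode
\begin{enumerate}[i.]
\item The approximations of \cite{KG}, which are restated in Sections~\ref{sec:alg}--\ref{sec:taylor}, have the losses in the second column of Table~\ref{tab}. In particular, Theorems 5.1--5.5, 6.1--6.4 and 7.1--7.4 of \cite{KG} hold, with the misprints in Appendix~\ref{app} corrected.
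\item If $E$ and all its sub-expressions have defined, nonzero values, then for every $p$ Algorithm~\ref{alg} terminates and returns a representation of $E$ with precision $p$.
\item The algorithm evaluates each argument once for negation, multiplication, inverse, square root and arctangent. It also does so for a sum of terms of equal sign, and for $\exp$, $\sin$ and $\cos$ when the first approximation of the argument lies in $(-1,1)$.
\item For addition, $\exp$, $\ln$, $\sin$ and $\cos$, and any output precision $p\ge1$, no black-box procedure (Definition~\ref{def:box}) can always evaluate each argument just once.
\end{enumerate}
\end{theorem}

The hypothesis in part~ii is implicit in \cite{KG}: the algorithms there represent every sub-expression, and zero has no representation.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|c}
Operation & Loss proved here & Loss in \cite{KG} & $L_0$\\\hline
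$-x$ & $0$ & $0$ & $0$\\
$xx'$ & $2$ & $2$ & $2$\\
$1/x$ & $1$ & $1$ & $1$\\
$x+x'$ & $\sigma(q,q')$ & $\sigma(q,q')$ & $0$\\
$\sqrt x$ & $1$ & $4N$ & $1$\\
$e^x$, $N>2^{(p+11)/3}$ & $k+2\ell+3$ & $2k+2\ell+3$ or $2k+2\ell+4$ & --\\
$e^x$, $N\ge2^{p+1}$ & $k+2$ & as in the previous row & $2$\\
$\ln x$ & $\sigma(q,-1)+2$ & $\sigma(q,-1)+4$ or $\sigma(q,-1)+5$ & $3$\\
$\arctan x$ & $3$ & $6$ & $3$\\
$\sin x$, $|q|<1$ & $2$ & $2\lceil\log_2(2N-1)\rceil+3$ & $2$\\
$\cos x$, $|q|<1$ & $2$ & $2\lceil\log_2(2N-2)\rceil+3$ & $2$\\
$\sin x,\cos x$, $|q|\ge1$ & $s+2,\ s+4,\ s+6$ & $s+t_1,\ s+t_2+2,\ s+t_3+6$ & $2$
\end{tabular}
\caption{Losses for $x\apx{p}q$ and $x'\apx{p}q'$. The parameter $N$ governs the number of iterations, rectangles or terms. For $e^x$ we have $|q|<2^k$ and $\ell=\lceil\log_2(N/2)\rceil$. The last row lists the three cases of Theorem~\ref{thm:range}, where $s$ is defined; each $t_i\ge3$ is a maximum of losses from the two entries above it. The last column is used by Algorithm~\ref{alg}.}
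\label{tab}
\end{table}

\section{Sensitivity to Perturbations in the Arguments}\label{sec:pert}

This section explains how we bound the effect of an input error, and shows when that effect forces a recomputation.

\subsection{Splitting the Error}

Throughout Sections~\ref{sec:alg}--\ref{sec:taylor} we assume $x\apx{p}q$ and write
\[
\eps=2^{-p},\qquad x=q(1+\delta),\qquad|\delta|<\eps .
\]
To show that $y$ approximates $f(x)$ with loss $L$, we must prove $|f(x)-y|<2^L\eps|y|$. We use
\begin{equation}\label{eq:split}
|f(x)-y|\le|f(x)-f(q)|+|f(q)-y| .
\end{equation}
The first term does not depend on how $y$ is computed, and the second does not depend on $x$.

\subsection{Unavoidable Recomputations}

The following definition describes a top-down step that does not inspect or rewrite its sub-expressions. All procedures in \cite{KG} are of this kind.

\begin{definition}\label{def:box}
A \emph{black-box procedure} for $f$ is a deterministic algorithm that receives $p$ and learns about the arguments of $f$ only through queries. A query names an argument and a precision, and may be answered by any rational that represents the argument with that precision. Whenever the arguments are nonzero and the value of $f$ is defined and nonzero, the procedure must return a representation of that value with precision $p$.
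\end{definition}

\begin{theorem}\label{thm:lower}
Fix $p\ge1$.
\begin{enumerate}[i.]
\item For every black-box procedure for addition, $\ln$, $\sin$ or $\cos$, the number of queries is unbounded.
\item Every black-box procedure for $\exp$ sometimes makes at least two queries.
\end{enumerate}
\end{theorem}

\begin{proof}
i. Let $a$ be $(1,-1)$, $1$, $\pi$ or $\pi/2$, respectively, and answer the first $n$ queries with representations of the coordinates of $a$. The defining inequality is strict, so these answers are valid on a neighbourhood of $a$. On that neighbourhood $f$ takes both signs, so no output is correct for all its points. Hence the procedure cannot stop within $n$ queries.

ii. Answer the first query, of precision $P$, by $q=2^{P+1}$. This is valid for both $q-1$ and $q+1$, whose exponentials have ratio $e^2>3$. Two positive numbers represented by the same $y$ with precision $p\ge1$ lie in $(y/2,3y/2)$, so their ratio is less than $3$. Hence the procedure cannot stop after at most one query.
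\end{proof}

\section{Approximating the Algebraic Operations}\label{sec:alg}

The field operations are exact on rationals, so only the square root has a truncation error.

\subsection{Negation, Multiplication, Inverse and Addition}

\begin{theorem}\label{thm:field}
Let also $x'\apx{p}q'$, and let $c\ne0$ be rational. Then
\[
cx\apx{p}cq,\qquad xx'\apx{p-2}qq',\qquad 1/x\apx{p-1}1/q,\qquad x+x'\apx{p-\sigma(q,q')}q+q',
\]
where the last statement assumes $q+q'\ne0$.
\end{theorem}

\begin{proof}
Write $x'=q'(1+\delta')$. The four errors, relative to the approximations, are
\[
|\delta|<\eps,\qquad
|\delta+\delta'+\delta\delta'|<3\eps,\qquad
\frac{|\delta|}{1+\delta}<2\eps,\qquad
\frac{|q\delta+q'\delta'|}{|q+q'|}<2^{\sigma(q,q')}\eps .
\]
The third uses $p\ge1$.
\end{proof}

These are Theorems 5.1--5.4 of \cite{KG}. When $qq'<0$, their quantity $i$ equals $\sigma(q,q')$.

\subsection{Square Root}

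\begin{theorem}\label{thm:sqrt}
Let $2^{a-1}\le q<2^a$ with $a\in\integer$. Put $y_0=2^{\lceil a/2\rceil+1}$ and $y_{i+1}=(y_i^2+q)/(2y_i)$. If $2^{N-1}\ge p+1$, then $\sqrt x\apx{p-1}y_N$.
\end{theorem}

\begin{proof}
Put $r_i=(y_i-\sqrt q)/(y_i+\sqrt q)$. Since $y_{i+1}\pm\sqrt q=(y_i\pm\sqrt q)^2/(2y_i)$, we have $r_{i+1}=r_i^2$. From $\sqrt q<y_0\le4\sqrt q$ we get $0<r_0\le3/5$. Thus $r_1<1/2$ and $0<r_N<2^{-2^{N-1}}\le\eps/2$. It follows that
\[
0<y_N-\sqrt q=r_N(y_N+\sqrt q)<\eps y_N,\qquad
|\sqrt x-\sqrt q|\le\frac{|x-q|}{\sqrt q}<\eps y_N .
\]
Now apply \eqref{eq:split}.
\end{proof}

Theorem 5.5 of \cite{KG} takes $N=\lceil\log_2\log_2(2^{p+3}+1)\rceil+1$, for which $2^{N-1}>p+3$. At $p=100$, for instance, its loss is $32$ bits, and ours is one bit for the same output.

\section{Approximations by Riemann Sums}\label{sec:riemann}

We next treat the three functions whose approximations are derived in \cite{KG} from Riemann sums. For the exponential function only the resulting closed formula is needed.

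\subsection{Exponential Function}

Here we split the error after taking logarithms.

\begin{theorem}\label{thm:exp}
Let $k,N\in\nat$ be such that $|q|<2^k$, $N\ge4$, and $M=2^{k-1}N$ is an integer. Then $y=(1-|q|/M)^{-M\sgn q}$ approximates $e^x$ with loss
\[
L=k+1+\lceil\log_2(1+2^{p+1}/N)\rceil .
\]
\end{theorem}

\begin{proof}
Put $u=|q|/M<2/N\le1/2$. Then
\[
|q-\ln y|=M\big(-\ln(1-u)-u\big)=M\Big(\frac{u^2}2+\frac{u^3}3+\cdots\Big)\le Mu^2=|q|u<\frac{2^{k+1}}N .
\]
So $t=x-\ln y$ satisfies $|t|<2^k\eps+2^{k+1}/N\le2^{L-1}\eps\le1/2$. Therefore $|e^x-y|=|e^t-1|\,y\le2|t|\,y<2^L\eps y$.
\end{proof}

Integrality of $M$ serves only to make $y$ rational. If $N\ge2^{p+1}$, then $L=k+2$. Theorems 6.1 (where $k=0$) and 6.2 of \cite{KG} assume $N^3>2^{p+11}$. Then $1+2^{p+1}/N\le N^2$, so $L\le k+2\lceil\log_2(N/2)\rceil+3$.

\subsection{Natural Logarithm and Arctangent}

For $d\in\{1,2\}$, a rational $b>0$ and an integer $N\ge1$, put
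\[
g(t)=\frac1{1+t^d},\qquad I_d(b)=\int_0^bg(t)\,dt,\qquad R_d(b)=\frac bN\sum_{i=0}^{N-1}g\Big(\frac{ib}N\Big).
\]
Thus $I_1(b)=\ln(1+b)$ and $I_2(b)=\arctan b$. We measure both errors in \eqref{eq:split} against the area $h=b\,g(b)$ of a single rectangle under the graph.

\begin{lemma}\label{lem:riemann}
If $N\ge2^{p-2}b^d$, then $R_d(b)\ge h$ and $|I_d(b)-R_d(b)|\le4\eps h$.
\end{lemma}

\begin{proof}
As $g$ decreases, $R_d(b)\ge h$, and the integral lies between the left and right Riemann sums. These differ by $\frac bN(1-g(b))=hb^d/N\le4\eps h$.
\end{proof}

\begin{theorem}\label{thm:lnatan}\leavevmode
\begin{enumerate}[i.]
\item Let $0<q\ne1$, $b=\max(q,1/q)-1$ and $N\ge2^{p-2}b$. Then $y=\sgn(q-1)R_1(b)$ approximates $\ln x$ with loss $j+2$, where $j=\sigma(q,-1)$.
\item Let $b=|q|$ and $N\ge2^{p-2}b^2$. Then $y=\sgn(q)R_2(b)$ approximates $\arctan x$ with loss $3$.
\end{enumerate}
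\end{theorem}

\begin{proof}
We have $\ln q=\sgn(q-1)I_1(b)$ in part~i and $\arctan q=\sgn(q)I_2(b)$ in part~ii. In both parts the lemma gives $|y|\ge h$ and $|f(q)-y|\le4\eps h$. Also $p\ge3$, since $j\ge1$.

i. Here $h=\frac b{b+1}>\frac b{b+2}=\frac{|q-1|}{q+1}\ge2^{-j}$. Hence
\[
|\ln x-\ln q|=|\ln(1+\delta)|<2\eps<2^{j+1}\eps h .
\]
By \eqref{eq:split}, the error is less than $(2^{j+1}+4)\eps h\le2^{j+2}\eps|y|$.

ii. For $t$ between $x$ and $q$ we have $|t|\ge\frac78|q|$, so $1+t^2\ge\frac12(1+q^2)$. By the mean value theorem,
\[
|\arctan x-\arctan q|\le\frac{2|x-q|}{1+q^2}<2\eps h .
\]
By \eqref{eq:split}, the error is less than $6\eps h<2^3\eps|y|$.
\end{proof}

Theorems 6.3 and 6.4 of \cite{KG} take $N=\lceil2^{p-2}(b+1)^2/b\rceil$ and $N=2^{p-2}\lceil b^2\rceil$, respectively. Both choices satisfy our hypotheses.

\section{Approximations by Taylor Expansions}\label{sec:taylor}

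Sine and cosine are approximated by the polynomials
\[
S(t)=\sum_{i=0}^N\frac{(-1)^it^{2i+1}}{(2i+1)!},\qquad C(t)=\sum_{i=0}^N\frac{(-1)^it^{2i}}{(2i)!},
\]
first on $(-1,1)$ and then, after range reduction, elsewhere.

\subsection{The Base Interval}

\begin{theorem}\label{thm:base}
If $|q|<1$ and $(2N+2)!\ge2^p$, then $\sin x\apx{p-2}S(q)$ and $\cos x\apx{p-2}C(q)$.
\end{theorem}

\begin{proof}
Let $(f,y,h)$ be $(\sin,S(q),|q|)$ or $(\cos,C(q),1)$. The series for $f(q)$ alternates, and its terms decrease in absolute value. The first has absolute value $h$ and the second at most $h/2$. The alternating series estimate gives $|y|\ge h/2$ and $|f(q)-y|\le h/(2N+2)!\le\eps h$. Moreover $|f(x)-f(q)|\le|x-q|<\eps h$. By \eqref{eq:split}, the error is less than $2\eps h\le4\eps|y|$.
\end{proof}

Theorems 7.1 and 7.2 of \cite{KG} require, respectively,
\begin{equation}\label{eq:theirN}
\frac56\cdot\frac{(2N+2)!\,(2N-1)^2}{4^N}>2^p,\qquad\frac{(2N+1)!\,(2N-2)^2}{4^N}>2^p .
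\end{equation}
Each condition implies ours, because $0\le2N-2<2N-1\le2^N$ for $N\ge1$. Their further requirement that $N$ be odd is not needed.

\subsection{Range Reduction}

Put $D(t)=2S(t/2)C(t/2)$. Below, each occurrence of $S$ or $C$ may have its own $N$.

\begin{theorem}\label{thm:range}
Let $\pi\apx{p}\tpi$ and $k\in\integer$. Put $c=k$ if $f=\sin$ and $c=k+\frac12$ if $f=\cos$, and suppose that $w=q+c\tpi$ lies in $(0,\tpi)$. Let $s$ be an integer with
\[
s\ge\sigma(q,c\tpi)\quad\text{if }w<2,\qquad s\ge\sigma(q,c\tpi)+\sigma(\tpi,-w)\quad\text{if }w\ge2,
\]
and let every $N$ satisfy $(2N+2)!\ge2^{p-s}$.
\begin{enumerate}[i.]
\item If $w<1$, then $f(x)\apx{p-s-2}(-1)^kS(w)$.
\item If $1\le w<2$, then $f(x)\apx{p-s-4}(-1)^kD(w)$.
\item If $w\ge2$, then $f(x)\apx{p-s-6}(-1)^k\,2D\big(\frac w2\big)D\big(\frac{\tpi-w}2\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=x+c\pi$, so that $f(x)=(-1)^k\sin z$. Theorem~\ref{thm:field} gives $z\apx{p-s}w$ (trivially so if $c=0$). Part~i now follows from Theorem~\ref{thm:base}.

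If $u\apx{p-s}v$ and $0<v<2$, then Theorem~\ref{thm:base} and one multiplication give
\[
\sin u=2\sin(u/2)\cos(u/2)\apx{p-s-4}D(v).
\]
Taking $(u,v)=(z,w)$ proves part~ii.

In part~iii, a second addition gives $\pi-z\apx{p-s}\tpi-w$. Since $p\ge6$ we have $\tpi<4$, so $w/2$ and $(\tpi-w)/2$ lie in $(0,2)$. The displayed estimate therefore applies to both sines in $\sin z=2\sin\frac z2\sin\frac{\pi-z}2$. Multiplying them loses two more bits.
\end{proof}

Expanding $D$ gives the formulas in Theorems 7.3 and 7.4 of \cite{KG}. In the notation used there, take $s=s_1$ in parts i and ii, and $s=s_1+s_2$ in part~iii. Their $N_i$ satisfy \eqref{eq:theirN} with $p$ replaced by a number that is at least $p-s$, so they satisfy our hypothesis.

\section{Evaluating Expressions Top-Down}\label{sec:eval}

Algorithm~\ref{alg} replaces the ten procedures of \cite{KG}. It applies the preceding theorems with a working precision $P$ in the role of $p$. For the exponential function it takes the least admissible $k$ and $N=2^{P+1}$. Elsewhere it takes the least admissible $s$ and $N$. When $\tpi$ is needed, it takes $4R_2(1)$ with $N=2^{P+1}$; then $\pi\apx{P}\tpi$ by Theorem~\ref{thm:lnatan}, applied to $1\apx{P+3}1$. All parameters are found by comparing rationals.

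The loss is undefined if $q+q'=0$ in a sum, if $q=1$ in a logarithm, or if no $k$ puts $w$ in $(0,\tpi)$ during range reduction.

\begin{algorithm}
\caption{Top-down evaluation}\label{alg}
\begin{algorithmic}[1]
\Procedure{Compute}{$E,p$}
\If{$E$ is a constant} \Return $E$ \EndIf
\State Let $f$ be the outermost operation of $E$, and $L_0$ its entry in Table~\ref{tab}
\For{$P=p+L_0,\ p+L_0+1,\ \dots$}
  \State $q_i\gets\Call{Compute}{E_i,P}$ for each argument $E_i$ of $f$
  \If{the loss $L$ of $f$ at the $q_i$ is defined and $P-L\ge p$}
    \State \Return the approximation of $f$ at the $q_i$
  \EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~i was proved in Sections~\ref{sec:alg}--\ref{sec:taylor}, and part~iv follows from Theorem~\ref{thm:lower}. In the cases listed in part~iii we have $L=L_0$, so the first round succeeds.

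We prove part~ii by induction on $E$. Constants are immediate. Otherwise the recursive calls terminate and are correct, so a returned value has precision $P-L\ge p$ by part~i. Suppose the loop never ends. As $P\to\infty$, the $q_i$ tend to the true arguments and $\tpi$ tends to $\pi$. It suffices to show that $L$ is eventually defined and bounded, for then the test $P-L\ge p$ eventually succeeds.

This is clear for the constant losses and for the loss $k+2$ of the exponential. For a sum it follows from $x+x'\ne0$, and for a logarithm from $x\ne1$. For sine and cosine, $f(x)\ne0$ gives an integer $k$ with $0<x+c\pi<\pi$. For large $P$, every range reduction selects this $k$. Both $w$ and $\tpi-w$ then have positive limits, so $s$ is bounded.
\end{proof}

\section{Related Work}\label{sec:related}

The representation, the approximations and the range reduction identities are taken from \cite{KG}. That paper also uses the classical identity $r_{i+1}=r_i^2$ and the comparison of left and right Riemann sums. We know of no other proof of its explicit bounds. Its case for recomputation is that a condition number is unbounded. Theorem~\ref{thm:lower} turns this into a statement about all black-box procedures, by the usual continuity argument of computable analysis \cite{We}.

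The splitting \eqref{eq:split} is standard. Ball arithmetic evaluates a function at the midpoint and adds a bound for the propagated error \cite{Arb}, and generic propagation bounds are collected in \cite{MPFR}. Our propagation estimates for the inverse and the square root also appear in \cite[Remark~6]{HTZ}. Olver's relative precision \cite{Ol} offers another route, but its results would have to be converted back to the representation used here. Our contribution is to show that the standard splitting is enough for all the approximations and parameters of \cite{KG}, and that it gives better bounds.

Precision-driven evaluation of transcendental expressions is implemented in the Core library, with separate routines for approximation, sign, and upper and lower magnitude bounds \cite{Du,Core}. Yadrov and Panchekha \cite{YP} derive working precisions from derivative bounds on previously computed intervals, assuming faithfully rounded primitives. Our proof needs no separate magnitude routines and includes the analysis of the primitives. M\'enissier-Morain \cite{MM} gives top-down algorithms based on absolute errors, and Lester and Gowland \cite{LG} validate an exact arithmetic in PVS.

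\section{Conclusion}\label{sec:concl}

We have proved the loss bounds of \cite{KG} by estimating truncation at the rational input and propagation through the exact function. With the parameters of Algorithm~\ref{alg}, no loss grows with the working precision, and one loop handles all operations. Recomputation remains only for the five operations where a black-box procedure cannot always avoid it.

We have not tried to make the approximations efficient; the Riemann sums still have exponentially many terms. Replacing them by faster methods affects only the second term of \eqref{eq:split} and the lower bound on $|y|$.

\appendix
\section{Corrections to the Original Statements}\label{app}

The theorems of \cite{KG} contain three misprints that make the affected statements false as printed.
\begin{enumerate}
\item The formulas of Theorem 6.2 have $q$ where the proof uses $q/2^k$. As printed they approximate $e^{2^kq}$. The substitution gives the formula of Theorem~\ref{thm:exp}.
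\item Theorem 7.3 omits the factor $(-1)^k$ in $\sin x=(-1)^k\sin(x+k\pi)$.
\item In Theorems 7.3 and 7.4, the multiple of $\tpi$ in the definition of $s_1$ must be taken in absolute value. Otherwise $s_1=0$ whenever that multiple is negative, however severe the cancellation. With this correction,
\[
s_1=\Big\lceil\log_2\frac{|q|+|c|\tpi}{\big||q|-|c|\tpi\big|}\Big\rceil\ge\sigma(q,c\tpi).
\]
\end{enumerate}

Part~ii of Theorem~\ref{thm:main} concerns Algorithm~\ref{alg} rather than the printed pseudocode of \cite{KG}, which needs further correction. In particular, Algorithm~6 there chooses $N>2^{(p+11)/3}$ from the \emph{output} precision $p$, while their Theorem 6.1 requires the input precision. For $x=q=1/2$ and $p=20$ it allows $N=1292$. The series in the proof of Theorem~\ref{thm:exp} then gives $\ln y-x>1/(4N)$, so the relative error exceeds $1/(8N)>2^{-14}$. Algorithm~\ref{alg} chooses $N$ from the working precision instead.

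\end{document}
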